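# Sensitivity analysis for shortest Hamiltonian paths and tours beyond the spanning tree bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Libura bounded the edge tolerances of a shortest Hamiltonian path (or tour) from below by the tolerances of a shortest spanning tree (1-tree) under vertex penalties. We strengthen these bounds for every graph and every penalty vector. For integers $r\ge1$ and $b\ge0$, time $4^b n^{O(r)}$ suffices to obtain, for each edge, either its exact tolerance or a bound containing a new additive term $(r+1)\Gamma_b$. The number $\Gamma_b\ge0$ measures the spread of the weights in the tree.

For paths, if the penalized tree weights are at least $\gamma$ apart and the error of the spanning tree bound is at most $K\gamma$, the exact tolerance is found in time $2^{O(\sqrt{K\log n})}n^{O(1)}$. This is polynomial for $K=O(\log n)$. Unless FPT = W[1], this range cannot be extended by any unbounded computable factor. If all penalized edge weights are $\gamma$ apart, time $2^{O(\sqrt K\log K)}n^{O(1)}$ suffices.

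## 1. Introduction

Once a shortest Hamiltonian path $H^o$ of a weighted graph is known, one may ask how far the weight of an edge $e$ can move before $H^o$ ceases to be shortest. The answer is the *tolerance* $\tau(e)$. Computing it is NP-hard even when $H^o$ is given [11], so efficiently computable lower bounds are of interest.

Libura [13] derived such bounds from a shortest spanning tree $T$ for penalized weights. They have the form $a(e)-\Delta$ in general, and $a(e)+\mu(e)$ when $T=H^o$. Here $a(e)$ and $\mu(e)$ are read off from the tolerances of $T$, and $\Delta$ is the gap between $H^o$ and $T$. The definitions are recalled in section 2.

Tree tolerances have since been used to select and eliminate edges [2, 10], also with penalties adjusted to the edge under study [3]. For sets of edges see [12]. The best that such an adjustment can give is the Held–Karp bound [9] with $e$ deleted or imposed. Another approach inspects some solutions explicitly and bounds the remaining ones, as is done with the $k$ best tours in [14]. Inspecting all exchanges of at most $k$ edges would gain a multiple of $\mu(e)$. However, this search is W[1]-hard [15], and the published algorithms have an exponent linear in $k$ [7].

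In this paper we inspect a different family of paths. It contains all small exchanges of $T$, and in general exponentially many other paths. Every path outside the family pays an amount which Libura's inequality does not count. Our main result (Theorem 2) computes, in time $4^bn^{O(r)}$, a number $U(e)$ such that

$$\min\{U(e),\ a(e)+r\mu(e)+(r+1)\Gamma_b-\Delta\}\ \le\ \tau(e)\ \le\ U(e). \tag{1}$$

For $r=1$, $b=0$ this already implies Libura's bounds. The main novelty is the term $\Gamma_b$, which is available in polynomial time up to $b=O(\log n)$. If the weights in $T$ are $\gamma$ apart, then $\Gamma_b\ge b\gamma$, and time $n^{O(r)}$ yields a gain of order $r^2\gamma\log n$. We show that the polynomial range is best possible unless FPT = W[1]. We also show that (1) can exceed the Held–Karp bound by an arbitrary amount.

Several ingredients are known. Lemma 1 is a form of linear programming duality for the greedy algorithm [6]. Dynamic programming over nested vertex sets is used for tours which enter each set once by Burkard, Deineko and Woeginger [4], and for tours which cross each boundary a few times by Arora [1]. Its inner step here is the subset recursion of [8]. Our hardness proof encodes the vertices of a clique bit by bit, as is done for other problems in [16, 17]. To our knowledge, the bound (1) and the resulting running times and threshold are new.

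Section 2 fixes the notation and recalls Libura's bounds. Section 3 strengthens his inequality for spanning trees. Section 4 gives the algorithms and the bounds for paths and tours. Section 5 contains the comparison with the Held–Karp bound, the hardness result and conclusions.

## 2. Notation and preliminary results

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, $n\ge3$, and real edge weights $c$. A subgraph is identified with its edge set $Q$. Its weight is $c(Q)$, and $Q[S]$ is the subgraph induced on $S\subseteq V$. Hamiltonian paths have ends $1$ and $n$ unless stated otherwise, and $H^o$ is a shortest one. Running times count arithmetic operations and comparisons. Logarithms are binary, and $\min\emptyset=\infty$.

A spanning tree $F$ *flips* $e$ if $e\in F\triangle H^o$. One of the two tolerances of any edge is infinite. The other is the upper tolerance if $e\in H^o$ and the lower tolerance otherwise. By [13, Proposition 1] it equals

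$$\tau(e)=\min\{c(H)-c(H^o): H \text{ is a Hamiltonian path flipping } e\}. \tag{2}$$

A bridge is never flipped, so we assume that the edge $e$ under study is not a bridge.

Fix a penalty vector $p\in\mathbf R^n$ and put $w(i,j)=c(i,j)+p(i)+p(j)$. All Hamiltonian paths have the same degrees, so $c$ may be replaced by $w$ in (2). Let $T$ be a shortest spanning tree for $w$, and let $\Delta=w(H^o)-w(T)$.

For $q\in E$, let $\beta(q)$ be the largest weight on the path of $T$ joining the ends of $q$. A spanning tree is shortest if and only if no edge is lighter than an edge on its tree path. The tolerances with respect to $T$ are

$$t(q)=w(q)-\beta(q)\quad(q\notin T),$$

$$t(u)=\min\{w(q):q\notin T,\ u\text{ lies on the tree path of }q\}-w(u)\quad(u\in T).$$

Let $\mu(e)$ be the minimum of $t(u)$ over $u\in T\setminus\{e\}$ if $e\in T$, and over $u\in E\setminus(T\cup\{e\})$ if $e\notin T$. Put

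$$a(e)=\begin{cases}t(e)&\text{if } e\notin H^o\triangle T,\\ \mu(e)&\text{if } e\in H^o\triangle T.\end{cases}$$

The following statement collects Lemma 1 and Theorems 1–3 of [13].

**Proposition 1 (Libura).** For every spanning tree $F$,

$$w(F)-w(T)\ge\max\Big\{\sum_{u\in T\setminus F}t(u),\ \sum_{q\in F\setminus T}t(q)\Big\}. \tag{3}$$

Moreover, $\tau(e)\ge a(e)-\Delta$. If $T=H^o$, then $\tau(e)\ge a(e)+\mu(e)$. □

We also use the *spanning tree bound*

$$\lambda(e)=\min\{w(F)-w(H^o):F\text{ is a spanning tree flipping }e\}.$$

It equals $t(e)-\Delta$ if $e\notin H^o\triangle T$, and $-\Delta$ otherwise. Hence $\lambda(e)\le a(e)-\Delta$. The supremum of $\lambda(e)$ over $p$ is the Held–Karp bound for $\tau(e)$.

## 3. Edge tolerances and narrow spanning trees

Order the edges of $T$ by nondecreasing weight, breaking ties arbitrarily. A *cluster* is the vertex set of a component of the forest formed by an initial segment of this order. There are $2n-1$ clusters, and any two are nested or disjoint. An edge of $T$ leaving a cluster $S$ comes after all edges of $T[S]$.

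For a subtree $R$ of $T$, let $w_1(R)\ge w_2(R)\ge\cdots$ be its edge weights. For a cluster $S$ we write $w_j(S)$ for $w_j(T[S])$. Define

$$\Gamma_b=\Gamma_b(w)=\min\{w_1(R)-w_{b+1}(R): R\text{ is a subtree of }T\text{ with more than }b\text{ edges}\}. \tag{4}$$

Every subtree lies in a cluster with the same last edge. So the minimum may be taken over clusters only, and it is easy to compute. We have $\Gamma_0=0$. If the weights in $T$ are pairwise at least $\gamma$ apart, then $\Gamma_b\ge b\gamma$. The definition tolerates ties: $\Gamma_b>0$ unless some subtree has more than $b$ edges of its maximum weight.

For a spanning tree $F$ and a nonempty set $A\subseteq V$, let

$$\kappa_F(A)=|A|-1-|F[A]|.$$

This is the number of components of $F[A]$ minus one. Let $T_\theta=\{u\in T:w(u)\le\theta\}$, and let $\sigma_F(\theta)\ge0$ be the sum of $\kappa_F(A)$ over the components $A$ of $(V,T_\theta)$.

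**Lemma 1.** For every spanning tree $F$,

$$w(F)-w(T)=\sum_{q\in F\setminus T}t(q)+\int_{-\infty}^{\infty}\sigma_F(\theta)\,d\theta. \tag{5}$$

**Proof.** The ends of $q$ lie in one component of $T_\theta$ exactly when $\beta(q)\le\theta$. Hence

$$\sigma_F(\theta)=|\{q\in T:\beta(q)\le\theta\}|-|\{q\in F:\beta(q)\le\theta\}|.$$

Since $|T|=|F|$, the integral equals $\beta(F)-\beta(T)$. Finally, $w=\beta$ on $T$ and $w=\beta+t$ outside $T$. □

Let $S$ be a cluster and $1\le j\le|S|-1$. Deleting the last $j$ edges of $T[S]$ partitions $S$ into $j+1$ clusters. Denote this partition by $P_j(S)$, and put

$$N_F(S,j)=\sum_{A\in P_j(S)}\kappa_F(A).$$

For $w_{j+1}(S)\le\theta<w_j(S)$, the members of $P_j(S)$ are components of $T_\theta$. Thus

$$\sigma_F(\theta)\ge N_F(S,j)\qquad\text{for } w_{j+1}(S)\le\theta<w_j(S). \tag{6}$$

Let $r,b\ge1$. We call $F$ *$(r,b)$-narrow* if, for every cluster $S$ with $|S|\ge2$, some $j$ with $1\le j\le\min\{b,|S|-1\}$ satisfies $N_F(S,j)\le r$.

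**Theorem 1.** Let $s$ be a real function on $E$ with $0\le s(u)\le t(u)$ on $T$ and $s=0$ elsewhere, and let $w'=w+s$. Then $T$ is a shortest spanning tree for $w'$. Denote its tolerances for $w'$ by $t'$, and define clusters using $w'$. If a spanning tree $F$ is not $(r,b)$-narrow, then $|T\setminus F|\ge r+1$ and

$$w(F)-w(T)\ \ge\ \sum_{u\in T\setminus F}s(u)+\sum_{q\in F\setminus T}t'(q)+(r+1)\,\Gamma_b(w'). \tag{7}$$

Without its last term, (7) holds for every spanning tree $F$.

**Proof.** If $u$ lies on the tree path of $q\notin T$, then $w'(u)\le w(u)+t(u)\le w(q)=w'(q)$. So $T$ is shortest for $w'$. Further,

$$w(F)-w(T)=\sum_{u\in T\setminus F}s(u)+w'(F)-w'(T).$$

Lemma 1 applied to $w'$ gives the two sums in (7), together with a nonnegative integral.

Suppose that $F$ is not narrow, and let $S$ be a cluster violating the definition. Since $N_F(S,|S|-1)=0$, the subtree $T[S]$ has more than $b$ edges, and $N_F(S,j)\ge r+1$ for $j=1,\dots,b$. By (6) the integral is at least

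$$(r+1)\big(w'_1(S)-w'_{b+1}(S)\big)\ge(r+1)\Gamma_b(w').$$

Finally,

$$r+1\le N_F(S,1)=\sum_{A\in P_1(S)}\big(|T[A]|-|F[A]|\big)\le|T\setminus F|.\qquad□$$

Taking $s=0$, and then $s=t$ on the tree edges which are not bridges, gives both halves of (3). We will use an intermediate choice of $s$, which nearly preserves the spread (4).

**Lemma 2.** If $w'-w$ is constant on $T\setminus\{e\}$, then $\Gamma_{2b+1}(w')\ge\Gamma_b(w)$.

**Proof.** Let $R'$ be a subtree with at least $2b+2$ edges. Then $R'\setminus\{e\}$ consists of at most two subtrees. One of them, say $R$, contains at least $b+1$ of the $2b+2$ edges of $R'$ which are heaviest for $w'$. Therefore

$$w'_1(R')-w'_{2b+2}(R')\ge w'_1(R)-w'_{b+1}(R)=w_1(R)-w_{b+1}(R)\ge\Gamma_b(w).\qquad□$$

## 4. Computing the bounds

We first show that narrow paths can be searched efficiently. Only the order of the edges of $T$ matters here, and the costs to be minimized may be arbitrary.

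**Lemma 3.** Let $r,b\ge1$, real edge costs and two end vertices be given. In time $2^bn^{O(r)}$ one can either establish that there is no $(r,b)$-narrow Hamiltonian path with these ends, or find a Hamiltonian path with these ends which costs no more than any such narrow path.

**Proof.** We may assume $r,b\le n$. A *cover* of $S$ is a partition of $S$ into paths of $G$. Its *end system* is the set of pairs of ends of these paths, where a one-vertex path $v$ gives the pair $\{v,v\}$.

For each cluster $S$ and each end system $\pi$ with at most $r+1$ pairs, we store at most one cover of $S$ with end system $\pi$. We maintain the following property.

(∗) If $H$ is a narrow Hamiltonian path and $H[S]$ has end system $\pi$, then a cover is stored for $(S,\pi)$, and it costs no more than $H[S]$.

Clusters are processed by increasing size, and singletons are trivial. Fix $S$ and $\pi=\{\{u_1,v_1\},\dots,\{u_h,v_h\}\}$. Enumerate the following data:

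- an index $j\le\min\{b,|S|-1\}$;
- a family of members of $P_j(S)$, called *broken*;
- for each broken member $A$, a stored cover with $k_A\ge2$ paths, subject to $\sum_A(k_A-1)\le r$.

The chosen covers have at most $2r$ paths in total. Their ends determine the broken members and the covers. So there are $n^{O(r)}$ choices.

For a fixed choice we form *items*. Each path of a chosen cover is an item, and may be traversed in either direction. Each unbroken member of $P_j(S)$ is also an item. It may be traversed in either direction along any one-path cover stored for it. There are at most $b+r+1$ items.

We seek a cheapest way of traversing every item once and joining the traversals by edges of $G$ into paths from $u_i$ to $v_i$, $i=1,\dots,h$. Use states $(X,i,z)$. Here $X$ is the set of items already used, paths $1,\dots,i-1$ are complete, and path $i$ currently runs from $u_i$ to $z$. The initial states come from traversals starting at $u_1$. A transition takes a traversal, from $x$ to $y$ say, of an unused item, and does one of two things:

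- it appends the traversal to path $i$ by an edge $(z,x)\in E$; or
- if $z=v_i$ and $x=u_{i+1}$, it starts path $i+1$ with the traversal.

The final state has all items used, $i=h$ and $z=v_h$. This is a shortest path problem in an acyclic graph of size $2^{b+r}n^{O(1)}$. Every solution is a cover of $S$ with end system $\pi$. We store the cheapest one found over all choices.

To verify (∗), take $j$ with $N_H(S,j)\le r$. For each $A\in P_j(S)$, the cover $H[A]$ has at most $r+1$ paths. Replace it by the stored cover with the same end system, and keep the edges of $H[S]$ between different members. The result is a cover of $S$ with end system $\pi$. By induction it costs no more than $H[S]$. It is among the covers considered, with $A$ declared broken exactly when $\kappa_H(A)\ge1$.

There are $n^{O(r)}$ pairs $(S,\pi)$. The answer is the entry for $V$ and the prescribed ends. □

**Theorem 2.** For every graph, every penalty vector and all integers $r\ge1$, $b\ge0$, one can compute in time $4^bn^{O(r)}$ numbers $U(e)\in[0,\infty]$ such that, for every edge $e$ which is not a bridge,

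$$\min\{U(e),\ a(e)+r\mu(e)+(r+1)\Gamma_b-\Delta\}\ \le\ \tau(e)\ \le\ U(e).$$

**Proof.** We treat each edge separately. If $e\notin T$, put $s=0$. If $e\in T$, put $s(e)=t(e)$ and $s(u)=\mu(e)$ for $u\in T\setminus\{e\}$. These numbers are finite, since $e$ lies on a fundamental cycle and this cycle contains another tree edge. In both cases $s$ is admissible in Theorem 1. Below, narrow means $(r,2b+1)$-narrow for $w'=w+s$.

Let $M=1+2\sum_{q\in E}|c(q)|$. Apply Lemma 3 to the costs $c$, with $c(e)$ raised by $M$ if $e\in H^o$ and lowered by $M$ otherwise. Every path flipping $e$ is then cheaper than every path which does not flip it. If the algorithm returns a path $H'$ flipping $e$, put $U(e)=c(H')-c(H^o)$. Otherwise put $U(e)=\infty$.

By (2), $\tau(e)\le U(e)$. Moreover, $U(e)\le c(H)-c(H^o)$ for every narrow path $H$ flipping $e$.

If $\tau(e)=\infty$, nothing more is needed. Otherwise let $H$ attain the minimum in (2). If $H$ is narrow, then $\tau(e)=U(e)$.

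Suppose that $H$ is not narrow. Put $D=T\setminus H$ if $e\in T$, and $D=H\setminus T$ if $e\notin T$. By Theorem 1, $|D|\ge r+1$. Since $H$ flips $e$, we have $e\in D$ exactly when $e\notin H^o\triangle T$.

Each edge of $D\setminus\{e\}$ contributes at least $\mu(e)$ to the sums in (7), and $e$ contributes $t(e)$ if it belongs to $D$. Thus these sums total at least $a(e)+r\mu(e)$. By (7) and Lemma 2,

$$\tau(e)=w(H)-w(T)-\Delta\ \ge\ a(e)+r\mu(e)+(r+1)\Gamma_b-\Delta.\qquad□$$

The lower bound is either the exact tolerance or the second expression under the minimum. In both cases it is at least as large as the bounds of Proposition 1.

**Corollary 1.** Suppose that the weights $w(u)$, $u\in T$, are pairwise at least $\gamma>0$ apart, and let $K\ge1$. Each of the following can be done in time $2^{O(\sqrt{K\log n})}n^{O(1)}$:

(i) compute $\tau(e)$, or certify that $\tau(e)>\lambda(e)+K\gamma$;

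(ii) without knowing $H^o$, find a shortest Hamiltonian path, provided that $\Delta\le K\gamma$.

**Proof.** Take $r=\lceil\sqrt{K/\log n}\rceil$ and $b=\lceil K/r\rceil$. Then $(r+1)\Gamma_b>K\gamma$, and $4^bn^{O(r)}$ is within the stated time.

For (i), the second expression in Theorem 2 exceeds $\lambda(e)+K\gamma$. So $\tau(e)=U(e)$ if $U(e)\le\lambda(e)+K\gamma$, and $\tau(e)>\lambda(e)+K\gamma$ otherwise.

For (ii), Theorem 1 with $s=0$ shows that $H^o$ is $(r,b)$-narrow. Apply Lemma 3. □

Corollary 1 of [13] verifies optimality in polynomial time when the duality gap is zero. Given penalties which separate the tree weights, part (ii) does so for a gap of $O(\gamma\log n)$.

A stronger assumption gives a larger range.

**Theorem 3.** Suppose that all weights $w(q)$, $q\in E$, are pairwise at least $\gamma>0$ apart, and let $K\ge2$ be an integer. In time $2^{O(\sqrt K\log K)}n^{O(1)}$ one can compute $\tau(e)$ or certify that $\tau(e)>\lambda(e)+K\gamma$. This time is polynomial for $K=O((\log n/\log\log n)^2)$.

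**Proof.** Assume $\tau(e)\le\lambda(e)+K\gamma$, and let $H$ attain (2). If $e\in H^o\cap T$, delete $e$ from $G$ and replace $T$ by the shortest spanning tree of the remaining graph. This raises $w(T)$ by the old value of $t(e)$. From now on all notation refers to the current tree. In every case (5) gives

$$\sum_{q\in H\setminus T,\ q\ne e}t(q)+\int\sigma_H(\theta)\,d\theta\le K\gamma. \tag{8}$$

We first show that $H$ is $(r,1)$-narrow for $r=\lceil\sqrt{2K}\rceil$. Splitting a set $A$ into $A_1$ and $A_2$ gives $\kappa_H(A_1)+\kappa_H(A_2)\ge\kappa_H(A)-1$. Hence, if $N_H(S,1)=h\ge1$, then $N_H(S,j)\ge h+1-j$ for all $j$. In particular $h<|S|-1$. By (6) the integral in (8) is at least $\gamma h(h+1)/2$. Thus $h\le r$.

Next we restrict the end systems. Let $S\ne V$ be a cluster, and let $\theta_S$ be the weight of the lightest edge of $T$ leaving $S$. Let $Z_S$ consist of the ends of $e$ and of all edges with weights in $[\theta_S,\theta_S+K\gamma]$. Then $|Z_S|\le2K+4$. We claim that all but at most two ends of the paths of $H[S]$ lie in $Z_S$.

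Let $S^*$ be the smallest cluster containing $S$ with $\kappa_H(S^*)=0$. If $S^*=S$, the claim is clear. Otherwise, for $\theta_S\le\theta<w_1(S^*)$, the component of $T_\theta$ containing $S$ is a cluster properly contained in $S^*$. Hence $\sigma_H(\theta)\ge1$ on this interval.

An edge $q\ne e$ of $H[S^*]$ leaving $S$ satisfies $\theta_S\le\beta(q)\le w_1(S^*)$. So (8) yields $\theta_S\le w(q)\le\theta_S+K\gamma$. Every end of a path of $H[S]$ is an end of the path $H[S^*]$, or is incident with an edge of $H[S^*]$ leaving $S$. This proves the claim.

Run the algorithm of Lemma 3 with $b=1$ and with the modified costs from Theorem 2. For $S\ne V$, keep only end systems with at most two vertices outside $Z_S$. For $V$, keep only $\{\{1,n\}\}$. Each table has $n^2K^{O(r)}$ entries. Each step combines two tables and involves at most $r+2$ items, which gives the stated time. The induction for (∗) remains valid for $H$, so the algorithm returns a shortest path flipping $e$.

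Without our initial assumption, any returned path flipping $e$ still bounds $\tau(e)$ from above. Comparing its excess over $H^o$ with $\lambda(e)+K\gamma$ therefore decides between the two outcomes. If no such path is returned, the second outcome holds. □

We close this section with the traveling salesman problem. A 1-tree is a spanning tree of $G-1$ together with two edges at vertex $1$.

**Theorem 4.** Let $H^o$ be a shortest tour, let $T$ be a shortest 1-tree for $w$, and let $t$ denote its tolerances. Evaluate $\Gamma_b$ on the spanning tree $T_1\subset T$ of $G-1$. Then Theorem 2 holds for every edge with $t(e)<\infty$.

**Proof.** A tour $H$ consists of a Hamiltonian path $H_1$ of $G-1$ and two edges at vertex $1$. Apply Lemma 3 in $G-1$ for every choice of these two edges, and keep the cheapest tour for the modified costs. This defines $U(e)$ and accounts for all tours with $H_1$ narrow.

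For the other tours write $w(H)-w(T)=w(H_1)-w(T_1)+\delta$, where $\delta\ge0$ comes from the edges at vertex $1$. On $G-1$ the tolerances of $T$ are those of $T_1$. So, if $e$ lies in $G-1$, the proof of Theorem 2 applies to $H_1$.

If $e$ is incident with vertex $1$, take $s=\mu(e)$ on $T_1$ when $e\in T$, and $s=0$ otherwise. In the first case $\mu(e)$ is finite, because vertex $1$ has a third edge. Theorem 1 and Lemma 2 give

$$w(H_1)-w(T_1)\ge(r+1)(\mu(e)+\Gamma_b).$$

If $H$ flips $e$ and $e\notin H^o\triangle T$, then $e\in H\triangle T$, and so $\delta\ge t(e)$. The required inequality follows in both cases of the definition of $a(e)$. □

## 5. Limits of the method and conclusions

For each $p$, the lower bound of Theorem 2 is at least $\lambda(e)$. The next example shows that no choice of penalties can replace the new term.

**Proposition 2.** For every $n\ge10$ and $M>0$ there is an instance on $K_n$ with an edge $e$ such that $\lambda(e)\le0$ for all $p$, while Theorem 2 with $p=0$, $r=1$, $b=7$ gives $\tau(e)\ge M$.

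**Proof.** Give $(i,i+1)$ weight $0$ for $i\le7$ and weight $Mi$ for $i\ge8$. Give $(1,3)$, $(2,5)$, $(4,7)$, $(6,8)$ weight $0$, and all other edges weight $Mn$. For $p=0$ we may take $T=H^o=(1,2,\dots,n)$. Let $e=(4,5)$.

Add the path $(8,\dots,n)$ to each of the edge sets

$$\{12,23,34,47,25,56,68\},\qquad\{13,34,47,25,56,67,78\}.$$

We obtain two spanning trees which avoid $e$ and have weight $c(H^o)$. Their average degree at each vertex is that of $H^o$. Hence $\lambda(e)\le0$ for every $p$.

A Hamiltonian path avoiding $e$ and all edges of weight $Mn$ would visit $1,\dots,7$ before $8$, and would contain the subpaths $3,4,7$ and $2,5,6$. It would begin with $1,2,5,6,7,4,3$ or with $1,3,4,7,6,5,2$. Neither sequence can be continued. So every path flipping $e$ uses an edge of weight $Mn$, and (3) gives $U(e)\ge\tau(e)\ge M$. Since $\Delta=0$ and $\Gamma_7\ge M$, the lower bound of Theorem 2 is at least $M$. □

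We now show that the polynomial range of Corollary 1(i) is optimal. Part (b) below is a by-product, in the spirit of the classical hardness results of [18]. It shows that some assumption on ties is necessary.

**Theorem 5.** Consider instances with integer weights of size $O(n^2)$ in which $H^o$ is a shortest spanning tree for $p=0$.

(a) Let $g$ be a computable, nondecreasing, unbounded integer function with $g(n)\le\log n$. Unless FPT = W[1], no polynomial-time algorithm distinguishes $\tau(e)\le g(n)\log n$ from $\tau(e)\ge n$, even if the edges of $H^o$ have distinct weights.

(b) If equal weights are allowed, it is NP-hard to distinguish $\tau(e)=0$ from $\tau(e)\ge n$.

**Proof.** We reduce from Multicolored Clique. The input is a graph on $N$ vertices, partitioned into $k\ge2$ nonempty classes $V_1,\dots,V_k$. The question is whether it has a clique meeting every class. This problem is NP-complete, and W[1]-complete with parameter $k$ [5]. We may assume that every two classes are joined by an edge. Identify the vertices with distinct binary words of length $h=\lceil\log N\rceil$.

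*Routes.* A *color* is a quadruple $(i,j,l,x)$ with distinct $i,j\le k$, $1\le l\le h$ and $x\in\{0,1\}$. Number the colors $1,\dots,B$, where $B=2k(k-1)h$. We define sets of colors called *routes*.

- A vertex $v\in V_i$ gives the route consisting of all $(i,j,l,v_l)$ with $j\ne i$ and $l\le h$.
- An edge $uv$ with $u\in V_i$ and $v\in V_j$ gives the route consisting of all $(i,j,l,1-u_l)$ and $(j,i,l,1-v_l)$ with $l\le h$.

Group the routes into $k+\binom k2\le k^2$ families, one for each class and each pair of classes, and order the families arbitrarily.

The two colors $(i,j,l,\cdot)$ occur only in the families of $i$ and of $\{i,j\}$. Each route of these two families contains exactly one of them. Hence a selection of one route from each family partitions the colors exactly when every selected edge joins the corresponding selected vertices. Such a selection exists if and only if the required clique does.

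*Cubes.* Let $n_k\ge17$ be the least integer with $g(n_k)\ge2k^4$. Take the least $d\ge h$ such that $2^d\ge n_k$ and $2^{d-1}$ exceeds the number of routes. The graph $G$ has $n=B2^d+2$ vertices. They form $Q_0=\{1\}$, $Q_{B+1}=\{n\}$ and copies $Q_1,\dots,Q_B$ of the cube graph on $\{0,1\}^d$, one for each color.

A *block* of dimension $i$, $1\le i\le d$, is obtained by fixing the last $d-i$ coordinates in one cube. Its *own edges* are its cube edges in direction $i$. There are fewer than $n$ blocks. Assign them distinct weights from $\{n,2n,\dots,(n-1)n\}$, with larger weights for larger dimensions. Give every cube edge the weight of the block which owns it.

Call a path *regular* if it meets each block in at most one subpath. We claim that a regular Hamiltonian path of a block of dimension $i$ can start at any vertex $x$, and must end at $x$ with coordinate $i$ changed. This is clear for $i=1$. For $i>1$, the path traverses one half of the block, changing coordinate $i-1$. It then crosses in direction $i$, and traverses the other half, changing coordinate $i-1$ back. This proves the claim. Such a path uses exactly one own edge of each block that it covers.

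*Connectors.* Give the routes distinct nonzero labels $y\in\{0,1\}^{d-1}$. In each cube call $(y,0)$ the *entry* and $(y,1)$ the *exit* of label $y$. List the cubes of each route in increasing order, and add the following edges:

- for each route, from the exit of its label in each of its cubes to the entry of its label in its next cube;
- from the last exit of each route to the first entry of each route of the next family, unless both lie in the same cube;
- from vertex $1$ to the first entries of the routes of the first family;
- from the last exits of the routes of the last family to vertex $n$.

Also use the zero label to connect $Q_0,Q_1,\dots,Q_{B+1}$ in this order, in the same way. A connector between $Q_i$ and $Q_j$ has weight $n^2+\max\{i,j\}$.

Let $H^o$ be the regular Hamiltonian path using the zero label, and let $e$ be its first edge. The edges of $H^o$ have distinct weights. Every other edge has the largest weight found on its path in $H^o$. So $T=H^o$ is a shortest spanning tree, and therefore also a shortest Hamiltonian path.

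*Correctness.* Each block is a component of $T_\theta$ for all $\theta$ in an interval of length $n$. By Lemma 1, a Hamiltonian path which is not regular exceeds $c(H^o)$ by at least $n$.

A regular Hamiltonian path avoiding $e$ reaches each cube at an entry and leaves it at the exit of the same label. It therefore follows one route from each family, and these routes partition the colors. Thus, if there is no clique, $\tau(e)\ge n$.

Conversely, a clique gives a regular Hamiltonian path avoiding $e$. Let it visit the sets $Q_i$ in the order $0=i_0,i_1,\dots,i_{B+1}=B+1$. Its excess over $H^o$ is

$$\sum_{l=1}^{B+1}\big(\max\{i_{l-1},i_l\}-i_l\big).$$

A term can be positive only at a passage from one route to the next, and each term is at most $B$. Hence

$$\tau(e)\le k^2B\le2k^4h\le g(n)\log n<n.$$

The construction takes time $f(k)N^{O(1)}$ for a computable function $f$. This proves (a).

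For (b), take $n_k=17$ and give all connectors weight $n^2$. The construction is now polynomial, and $H^o$ remains a shortest spanning tree. A clique gives $\tau(e)=0$, and otherwise $\tau(e)\ge n$ as before. □

In these instances $\Delta=0$ and $\lambda(e)\ge0$. Thus, for distinct integer tree weights, the error $\tau(e)-\lambda(e)$ can be determined in polynomial time up to $O(\log n)$. Unless FPT = W[1], it cannot be determined up to $g(n)\log n$. The construction has many ties among edges outside the tree, so there is no conflict with Theorem 3.

Two limitations remain. The bound (1) still subtracts the whole gap $\Delta$, so it may be trivial when this gap is large. The algorithms also have high polynomial degree, and we report no computational experiments. It is left open how to choose penalties which make $\Delta$ small and $\Gamma_b$ large at the same time.
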